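\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{condV}{Condition V}
\newtheorem*{condP}{Condition P}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\Hn}{\mathcal{H}_n}
\newcommand{\wto}{\rightsquigarrow}

\title{A Short Proof of the Bernstein--von Mises Theorems for Bayesian
Difference-in-Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the doubly robust Bernstein--von Mises (BvM)
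theorem of Breunig, Liu and Yu for difference-in-differences designs. Up to a
negligible term, a corrected posterior draw is the sum of a frequentist estimator,
a bootstrap average over the treated units, and the score of one scalar
coefficient. With the rest of the regression function held fixed, one integration
by parts on the real line shows that this score is asymptotically normal under the
posterior. No Laplace transform, likelihood expansion or prior invariance argument
is needed, and the stochastic equicontinuity assumption of the original theorem
can be deleted. The same argument gives the two companion theorems for uncorrected
draws. We also make explicit two regularity conditions that the original proofs
use tacitly, and show that they cannot be omitted.
\end{abstract}
{\small\noindent\textsc{Keywords}: Difference-in-differences, Bernstein--von Mises
theorem, double robustness, Stein's identity, Bayesian bootstrap.}

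\section{Introduction}

Difference-in-differences (DiD) designs recover the average treatment effect on
the treated (ATT) by comparing how outcomes change in a treated and an untreated
group. If trends are parallel only after conditioning on covariates, the
comparison involves an unknown regression function for the untreated group.
\citet{BLY}, henceforth BLY, put a Gaussian process prior on this function, adjust
the prior with an estimated propensity score, and subtract a correction from each
posterior draw of the ATT. Their main result, Theorem 5.2, is a doubly robust
Bernstein--von Mises (BvM) theorem for the corrected draws. Their Theorems 4.1 and
5.1 treat uncorrected draws under the plain and the adjusted prior.

BLY compute the posterior Laplace transform of the ATT by shifting the regression
function along the least favorable direction. This takes a third-order expansion
of the log likelihood, uniform over a function class (their Lemmas F.5--F.7), a
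uniform limit for Laplace transforms of the Bayesian bootstrap (Lemma F.3), and a
proof that the shift leaves the integrated likelihood nearly unchanged (Lemma F.9,
and an imported lemma for the adjusted prior). The result has a bias term, which
a second argument then estimates.

We give a proof without these steps. The adjusted prior has the form
$\eta=W+\lambda h$, where $\lambda$ is a scalar. Rearranging the definitions gives
\[
\text{corrected draw}\;\approx\;\text{doubly robust estimator}
+\text{bootstrap average}+n^{-1/2}S_\eta ,
\]
where $S_\eta$ is the derivative of the negative log likelihood with respect to
$s=\sqrt n\lambda$. Now fix $W$. The posterior of $s$ has a density proportional
to $e^{-U}$ on the line, and $S_\eta$ is essentially $U'(s)$. If $U''$ equals a
constant $v$, as it does for normal outcomes, then $U'(s)$ is exactly $N(0,v)$,
wherever the mode lies. If $U''$ is nearly constant, one integration by parts
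gives nearly the same conclusion. The saving comes from never having to locate the
mode, which depends on $W$ in a complicated way.

This argument proves Theorem 5.2 without the stochastic equicontinuity condition
of BLY, and it yields their other two theorems from the same proposition. It
relies only on textbook results. Two conditions that BLY use in their proofs but
do not list are stated explicitly here. The first is an integrable bound on
conditional variances, which follows from their assumptions for every outcome
family they name. The second, needed only for Theorem 4.1, is the usual prior mass
bound behind a contraction rate.

The Laplace transform approach to semiparametric BvM theorems is due to
\citet{RR} and \citet{CR}. \citet{RV} applied it to causal models and introduced
the adjusted prior, and \citet{BLYa} added the posterior correction. The method
closest to ours is that of \citet{Rosa}, who replaces Laplace transforms by the
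method of \citet{Stein}, combined with a cutoff and the divergence theorem. His
theorems concern smooth prior densities on finite-dimensional Riemannian
manifolds, with applications to white noise and histogram models. Our Lemma
\ref{lem:score} is a one-dimensional form of his argument. Stein's identity had
been applied to parametric posteriors much earlier, by \citet{Woodroofe}.

Other ingredients also have precedents. The fact that the score of an inverse
propensity weighted regressor is the augmentation term of a doubly robust
estimator goes back to \citet{SRR} and underlies targeted learning \citep{LR}.
Slicing a model along least favorable curves is central to \citet{BK}.
\citet{BLYb} study a different procedure, built on the one-step posterior of
\citet{Yiu}, and observe that the same type of correction centers it exactly at
the doubly robust estimator. Our contribution is to reduce the theorems of BLY to
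the conditional posterior law of a single score, and thereby to remove the
equicontinuity condition.

Sections \ref{sec:setup} and \ref{sec:methods} describe the model and the
procedures. Sections \ref{sec:or} and \ref{sec:dr} state the results, with
assumptions and theorems numbered as in BLY. Appendix \ref{app:proofs} proves
them, using three lemmas from Appendix \ref{app:aux}. Appendix \ref{app:ex} shows
that the two tacit conditions cannot be omitted.

\section{Setup and Model}\label{sec:setup}

This section fixes the notation for the ATT and for its posterior distribution.

\subsection{Setup}

The data $Z^{(n)}$ are $n$ independent copies of $Z=(Y,D,X)\sim P_0$. Here $Y$ is
the change in the outcome between the two periods, $D\in\{0,1\}$ indicates
treatment in the second period, and $X$ is a covariate vector. Put
\[
\pi_0(x)=P_0(D=1\mid X=x),\quad \bar\pi_0=P_0(D=1),\quad
m_0(x)=\E_0[Y\mid D=0,X=x].
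\]
We write $\Pn$ for the sample average, $\Gn=\sqrt n(\Pn-P_0)$, and $\|\cdot\|_2$
for the norm of $L^2(P_0)$. Suprema over function classes are taken to be
measurable.

\begin{assumption}[Identification]\label{A1}
There is no anticipation, trends are parallel given $X$, and for some $\epsilon>0$
we have $\bar\pi_0>\epsilon$ and $\pi_0\le 1-\epsilon$.
\end{assumption}

The first two requirements enter only through the standard formula
$\tau_0=\E_0[Y-m_0(X)\mid D=1]$ for the ATT. Define
\[
\gamma_0(d,x)=\frac{d-\pi_0(x)}{\bar\pi_0(1-\pi_0(x))},\qquad
R=Y-m_0(X)-D\tau_0 .
\]
The function $\gamma_0$ is bounded, $\gamma_0(1,\cdot)=1/\bar\pi_0$, and
\begin{equation}\label{eq:orth}
\E_0[\gamma_0\mid X]=0,\qquad \E_0[DR]=0,\qquad \E_0[(1-D)R\mid X]=0 .
\end{equation}
The efficient influence function is $\gamma_0R$ \citep{SZ}. Its variance, which is
understood to be finite, splits into a treated and a control part:
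\[
v_0=v_1+v_c,\qquad v_1=P_0[DR^2]/\bar\pi_0^2,\qquad v_c=P_0[(1-D)\gamma_0^2R^2].
\]
Throughout, $\widehat\tau$ is any estimator with
$\widehat\tau=\tau_0+\Pn[\gamma_0R]+o_{P_0}(n^{-1/2})$.

\subsection{The Bayesian Framework}

Given $D=0$ and $X=x$, the outcome has the density
\[
f_\eta(y\mid x)=c(y)\exp\{y\,\eta(x)-\Upsilon(\eta(x))\}
\]
from a nondegenerate exponential family, and the true function is
$\eta_0$.\footnote{BLY write $a\,y\,\eta(x)$ for a constant $a>0$. Absorbing $a$
into $\eta$ changes only constants in the assumptions.} The natural parameter
ranges over an open interval $\Theta$. If $\Theta\ne\mathbb R$, functions that
leave $\Theta$ receive likelihood zero. The conditional mean is
$m_\eta=\Upsilon'(\eta)$. The conditional variance is
$\Upsilon''(\eta)=V(m_\eta)$, where the variance function $V$ is positive and
continuous on $\Upsilon'(\Theta)$. In particular,
\begin{equation}\label{eq:vc}
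v_c=P_0[(1-D)\gamma_0^2V(m_0)]>0 .
\end{equation}

A prior $\Pi$ on $\eta$ is updated with the likelihood
$\prod_i f_\eta(Y_i\mid X_i)^{1-D_i}$. As in BLY, the law of $(DY,D,X)$ has an
independent Dirichlet process prior with zero base measure, whose posterior is the
Bayesian bootstrap. A posterior draw of the ATT is therefore
\begin{equation}\label{eq:draw}
\tau_\eta=\frac{\Pn[eD(Y-m_\eta)]}{\Pn[eD]},
\end{equation}
where $\eta\sim\Pi(\cdot\mid Z^{(n)})$ and the weights $e_1,\dots,e_n$ are i.i.d.\
$\mathrm{Exp}(1)$, independent of everything else.

We write $\xi_n\wto N(0,v)$ if the bounded Lipschitz distance $d_{BL}$ between
$N(0,v)$ and the law of $\xi_n$ given the data tends to zero in $P_0$-probability.
The word ``data'' includes the auxiliary sample when there is one.

\section{The Two Bayesian Procedures}\label{sec:methods}

BLY propose two ways of using \eqref{eq:draw}. \emph{Bayesian outcome regression}
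takes the prior $\eta=W$ for a Gaussian process $W$, whose law may depend on $n$.
Its credible set $\mathcal C_n(\alpha)$ is the interval between the $\alpha/2$ and
$1-\alpha/2$ posterior quantiles of $\tau_\eta$.

The \emph{doubly robust procedure} starts from estimators $\widehat\pi$,
$\widehat{\bar\pi}$ and $\widehat m$ of $\pi_0$, $\bar\pi_0$ and $m_0$, computed
on an auxiliary sample independent of $Z^{(n)}$. Its prior is
\begin{equation}\label{eq:prior}
\eta=W+\lambda\,\widehat\gamma(0,\cdot),\qquad
\widehat\gamma(d,x)=\frac{d-\widehat\pi(x)}{\widehat{\bar\pi}\,(1-\widehat\pi(x))},
\end{equation}
where $\lambda\sim N(0,\varsigma_n^2)$ is independent of the continuous process
$W$. Each draw is replaced by $\tau_\eta-\widehat b_\eta$, with
\[
\widehat b_\eta=\Pn[\widehat\gamma\,(\widehat m-m_\eta)] .
\]
The same two quantiles of the corrected draws define $\mathcal C_n^{DR}(\alpha)$.

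\section{Theory for Bayesian Outcome Regression}\label{sec:or}

We begin with the procedure that uses no pilot estimators.

\subsection{High-level Assumptions}

Let $\Hn$ be measurable sets of $\Theta$-valued functions, and let $\mathbb H$ be
the reproducing kernel Hilbert space of $W$.

\begin{assumption}[Rates of Convergence]\label{A2}
$\Pi(\Hn\mid Z^{(n)})\to_{P_0}1$, and
$\sup_{\eta\in\Hn}\|m_\eta-m_0\|_2\le\varepsilon_n$ with $\varepsilon_n\to0$.
\end{assumption}

\begin{assumption}[Complexity]\label{A3}
(i) $\sup_{\eta\in\Hn}|(\Pn-P_0)m_\eta|=o_{P_0}(1)$, and $|m_\eta|\le M$ for all
$\eta\in\Hn$, where $P_0M^{2+\delta}<\infty$ for some $\delta>0$.
(ii) $\sup_{\eta\in\Hn}|\Gn[m_\eta-m_0]|=o_{P_0}(1)$.
\end{assumption}

\begin{assumption}[Prior Stability]\label{A4}
(i) There are $\overline\gamma_n\in\mathbb H$ and $\zeta_n\to0$ with
\[
\|\overline\gamma_n-\gamma_0(0,\cdot)\|_\infty\le\zeta_n,\qquad
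\|\overline\gamma_n\|_{\mathbb H}\le\sqrt n\,\zeta_n,\qquad
\sqrt n\,\varepsilon_n\zeta_n\to0 .
\]
(ii) $\Pi(\eta+t\overline\gamma_n/\sqrt n\in\Hn\mid Z^{(n)})\to_{P_0}1$ for every
$t\in\mathbb R$.
\end{assumption}

These are the assumptions listed by BLY. Their proofs also rely on the following
two conditions.

\begin{condV}
$V(m_\eta)\le K$ for all $\eta\in\Hn$, where $P_0K<\infty$.\footnote{Our proofs
are unchanged if $M$ and $K$ depend on $n$, provided that $M^2+K$ is uniformly
integrable.}
\end{condV}

Condition V follows from Assumption \ref{A3}(i) whenever $V(u)\le C(1+u^2)$. It is
thus no restriction for the normal, Bernoulli, Poisson and exponential families,
which are the ones named by BLY. For other families, they need such an envelope in
Lemma F.6, where the Glivenko--Cantelli preservation theorem is applied to
$\Upsilon''(\eta)$.

\begin{condP}
For some $C>0$, the set
$\mathcal K_n=\{\eta:P_0[(1-D)\log(f_{\eta_0}/f_\eta)]\le C\varepsilon_n^2\}$
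has prior mass at least $\exp(-Cn\varepsilon_n^2)$.
\end{condP}

Condition P is the usual sense in which $\varepsilon_n$ is a contraction rate for a
Gaussian prior \citep[Chapter 11]{GV}. BLY use the rate in this sense in Lemma
F.9, where sets of exponentially small prior mass are discarded from the
posterior. Condition P plays no role in Section \ref{sec:dr}.

\subsection{A BvM Theorem for the Unadjusted Prior}

\begin{theorem}\label{thm:or}
Take the prior $\eta=W$. Under Assumptions \ref{A1}--\ref{A4} and Conditions V
and P,
\[
\sqrt n(\tau_\eta-\widehat\tau)\wto N(0,v_0),
\]
and $P_0(\tau_0\in\mathcal C_n(\alpha))\to1-\alpha$ for every $\alpha\in(0,1)$.
\end{theorem}

A Gaussian process splits into a normal multiple of $\overline\gamma_n$ and an
independent remainder. The plain prior therefore has the same form as
\eqref{eq:prior}, which is why one argument covers both procedures.

\section{Theory for the Doubly Robust Procedure}\label{sec:dr}

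This section contains the main result. The prior is \eqref{eq:prior}, and the sets
$\Hn$ may depend on the auxiliary sample.

\subsection{High-level Assumptions}

\begin{assumption}[DR Rates of Convergence]\label{A5}
Assumption \ref{A2} holds, $\|\widehat m-m_0\|_2=O_{P_0}(\varepsilon_n)$ and
$\|\widehat\pi-\pi_0\|_2=O_{P_0}(r_n)$, where $r_n\to0$ and
$\sqrt n\,\varepsilon_nr_n\to0$. Moreover, $\|\widehat\gamma\|_\infty=O_{P_0}(1)$
and $\widehat{\bar\pi}-\bar\pi_0=O_{P_0}(n^{-1/2})$.
\end{assumption}

\begin{assumption}[DR Stochastic Equicontinuity]\label{A6}
\[
\sup_{\eta\in\Hn}\big|\Gn[(\widehat\gamma-\gamma_0)(m_\eta-m_0)]\big|=o_{P_0}(1).
\]
\end{assumption}

\begin{assumption}[DR Prior Stability]\label{A7}
$\varsigma_n=O(1)$ and $n\varsigma_n^2\to\infty$. Moreover,
(i) $\Pi(|\lambda|\le u_n\sqrt n\,\varsigma_n^2\mid Z^{(n)})\to_{P_0}1$ for some
$u_n\to0$, and
(ii) $\Pi(\eta+t\widehat\gamma(0,\cdot)/\sqrt n\in\Hn\mid Z^{(n)})\to_{P_0}1$ for
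every $t\in\mathbb R$.
\end{assumption}

\subsection{Doubly Robust BvM Theorems}

The first statement describes the uncorrected draws, which carry the bias
$b_{0,\eta}=\Pn[\gamma_0(m_0-m_\eta)]$.

\begin{theorem}\label{thm:bias}
Under Assumptions \ref{A1}, \ref{A3}(i), \ref{A5}, \ref{A6} and \ref{A7} and
Condition V,
\[
\sqrt n(\tau_\eta-\widehat\tau-b_{0,\eta})\wto N(0,v_0).
\]
\end{theorem}

The second is the main theorem. BLY state it with Assumption \ref{A6} as an
additional hypothesis.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{A1}, \ref{A3}(i), \ref{A5} and \ref{A7} and Condition V,
\[
\sqrt n(\tau_\eta-\widehat\tau-\widehat b_\eta)\wto N(0,v_0),
\]
and $P_0(\tau_0\in\mathcal C_n^{DR}(\alpha))\to1-\alpha$ for every
$\alpha\in(0,1)$.
\end{theorem}

\begin{remark}[The Role of Equicontinuity]
BLY deduce Theorem \ref{thm:main} from Theorem \ref{thm:bias}. That route replaces
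$\widehat\gamma$ by $\gamma_0$ in the prior shift and then replaces $\gamma_0$ by
$\widehat\gamma$ in the correction. Assumption \ref{A6} controls the error of
each replacement. The prior and the correction use the same $\widehat\gamma$,
however, so neither replacement is necessary.
\end{remark}

\begin{remark}[Normal Likelihood and Misspecification]
For a normal likelihood with variance $\sigma^2$, the function $U$ in
\eqref{eq:U} is quadratic and $U'(s)$ is exactly normal. Lemma \ref{lem:score} and
Assumption \ref{A7}(ii) are then not needed. Correct specification enters the
proof of Theorem \ref{thm:main} only through \eqref{eq:vc} and $P_0R^2<\infty$. If
the normal likelihood is merely a working model and $P_0R^2<\infty$, the same
assumptions therefore give a centered normal limit with variance
$v_1+\sigma^2P_0[(1-D)\gamma_0^2]$. For this procedure, the extension conjectured
in Section 4.3 of BLY thus holds exactly when $\sigma^2P_0[(1-D)\gamma_0^2]=v_c$.
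This includes nonnormal errors with constant conditional variance $\sigma^2$.
\end{remark}

\section{Conclusion}

The three BvM theorems of BLY follow from one observation: the part of an ATT draw
that comes from the control arm is a score, and a score is approximately normal
under a one-dimensional posterior of nearly constant curvature. The
infinite-dimensional part of the prior can be held fixed while this is shown. For
the corrected procedure, the only uniform limit theorem required is a law of large
numbers.

\appendix

\section{Proofs of Main Results}\label{app:proofs}

From here on, $P$ and $\E$ refer to the joint law of the data, the posterior draw
and the weights. The posterior probability of an event tends to one in
$P_0$-probability if and only if its $P$-probability tends to one. A term
$r=o_P(1)$ does not affect the relation $\wto$, because it changes $d_{BL}$ by at
most $\E[\,|r|\wedge2\mid\text{data}]$.

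The coverage claims follow from the limit laws. Indeed, the credible set contains
$\tau_0$ exactly when $\sqrt n(\tau_0-\widehat\tau)$ lies between two quantiles of
the centered and scaled draw. These converge in probability to the corresponding
quantiles of $N(0,v_0)$, which is also the limit law of
$\sqrt n(\tau_0-\widehat\tau)$.

All three limit laws come from the following proposition.

\begin{proposition}\label{prop}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3}(i) and Condition V hold. Let
$\gamma_n(d,x)=d/p_n+(1-d)h_n(x)$ and $m_n(x)$ depend at most on the auxiliary
sample. Suppose that under the prior $\eta=w+\lambda h_n$, with
$\lambda\sim N(0,\varsigma_n^2)$ independent of $w$, and that:
\begin{enumerate}
\item[(a)] $\|\gamma_n\|_\infty$ and $\sqrt n(p_n-\bar\pi_0)$ are $O_P(1)$. The
norms $\|\gamma_n-\gamma_0\|_2$ and $\|m_n-m_0\|_2$ are $o_P(1)$, and their
product is $o_P(n^{-1/2})$.
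\item[(b)] $n\varsigma_n^2\to\infty$. A posterior draw satisfies
$\lambda/(\sqrt n\,\varsigma_n^2)=o_P(1)$ and
$P(\eta\pm h_n/\sqrt n\in\Hn)\to1$.
\end{enumerate}
Then
$\sqrt n\big(\tau_\eta-\widehat\tau-\Pn[\gamma_n(m_n-m_\eta)]\big)\wto N(0,v_0)$.
\end{proposition}

\begin{proof}
Let $\Hn^*$ be the union of all line segments with both endpoints in $\Hn$. By the
law of large numbers in Lemma \ref{lem:lln}, $V(m_0)$ is integrable, so that
$P_0R^2<\infty$, and
\begin{equation}\label{eq:lln}
\sup_{\eta\in\Hn^*}\Pn\big[(m_\eta-m_0)^2+|V(m_\eta)-V(m_0)|\big]=o_P(1).
\end{equation}
For an integrable $G\ge0$ and $L>0$, we can bound $P_0[|\gamma_n-\gamma_0|G]$ by
$L\|\gamma_n-\gamma_0\|_2+\|\gamma_n-\gamma_0\|_\infty P_0[G1\{G>L\}]$. Hence (a)
gives
\begin{equation}\label{eq:dc}
P_0\big[|\gamma_n-\gamma_0|\,G\big]=o_P(1).
\end{equation}

\emph{Step 1: an identity.} Put $g_\eta=D(Y-m_\eta-\tau_0)$, $p_n^*=\Pn[eD]$, and
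\[
S_\eta=\sqrt n\,\Pn[(1-D)h_n(m_\eta-Y)],\qquad
\widehat\tau_n=\tau_0+\Pn[\gamma_n(Y-m_n-D\tau_0)].
\]
Then $\tau_\eta=\tau_0+\Pn[eg_\eta]/p_n^*$ and
$\widehat\tau_n+\Pn[\gamma_n(m_n-m_\eta)]=\tau_0+\Pn[g_\eta]/p_n-S_\eta/\sqrt n$.
Subtracting,
\begin{multline}\label{eq:id}
\sqrt n\big(\tau_\eta-\widehat\tau_n-\Pn[\gamma_n(m_n-m_\eta)]\big)\\
=S_\eta+\frac{\sqrt n\,\Pn[(e-1)g_\eta]}{p_n^*}
+\sqrt n\Big(\frac1{p_n^*}-\frac1{p_n}\Big)\Pn[g_\eta].
\end{multline}

\emph{Step 2: the score.} Condition on the data and on $w$. Write
$s=\sqrt n\lambda$ and $\eta_s=w+sh_n/\sqrt n$. By Bayes' rule, wherever $\eta_s$
is $\Theta$-valued, the posterior density of $s$ is proportional to $e^{-U(s)}$,
with
\begin{equation}\label{eq:U}
U(s)=n\Pn\big[(1-D)\{\Upsilon(\eta_s)-Y\eta_s\}\big]+\frac{s^2}{2n\varsigma_n^2}.
\end{equation}
Its derivatives are
\[
U'(s)=S_{\eta_s}+\frac{\lambda}{\sqrt n\,\varsigma_n^2},\qquad
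U''(s)=\Pn[(1-D)\gamma_n^2V(m_{\eta_s})]+\frac1{n\varsigma_n^2}.
\]
Let $I$ be the convex hull of $\{s:\eta_s\in\Hn\}$. For $s\in I$ we have
$\eta_s\in\Hn^*$, so $|U''(s)-v_c|\le\delta_n$, where
\[
\delta_n=\sup_{\eta\in\Hn^*}\big|\Pn[(1-D)\gamma_n^2V(m_\eta)]-v_c\big|
+\frac1{n\varsigma_n^2}
\]
does not depend on $w$. Moreover $\delta_n=o_P(1)$. To see this, replace
$V(m_\eta)$ by $V(m_0)$ using \eqref{eq:lln}, and then $\gamma_n^2$ by
$\gamma_0^2$ using \eqref{eq:dc} and Markov's inequality given the auxiliary
sample. The remaining average tends to $v_c$ by \eqref{eq:vc}.

Apply Lemma \ref{lem:score} and average over the posterior of $w$. The distance
$d_{BL}$ between $N(0,v_c)$ and the law of $U'(s)$ given the data is at most a
constant times
\[
\delta_n+\Pi\big(\eta-h_n/\sqrt n\notin\Hn\ \text{ or }\
\eta+h_n/\sqrt n\notin\Hn\mid Z^{(n)}\big).
\]
By (b), this bound and $U'(s)-S_\eta$ are both $o_P(1)$. Hence
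$S_\eta\wto N(0,v_c)$.

\emph{Step 3: the bootstrap average.} Let $g_0=DR$. By \eqref{eq:lln} and
Assumption \ref{A2}, a posterior draw satisfies $\Pn[(g_\eta-g_0)^2]=o_P(1)$. As
$P_0g_0=0$, it follows that $\Pn[g_\eta]=o_P(1)$. Both $p_n^*$ and $p_n$ equal
$\bar\pi_0+O_P(n^{-1/2})$, so the last term of \eqref{eq:id} is $o_P(1)$.

Given the data and $\eta$, the variable $\sqrt n\,\Pn[(e-1)(g_\eta-g_0)]$ has mean
zero and variance $\Pn[(g_\eta-g_0)^2]$. The middle term of \eqref{eq:id} is
therefore $B_n+o_P(1)$, where $B_n=\sqrt n\,\Pn[(e-1)g_0]/\bar\pi_0$. Almost
surely, $\Pn[g_0^2]\to\bar\pi_0^2v_1$ and $\max_{i\le n}g_0^2(Z_i)/n\to0$, so
Lindeberg's theorem gives $B_n\wto N(0,v_1)$. Given the data, $B_n$ and $S_\eta$
are independent. Since $d_{BL}$ is subadditive under convolution,
$S_\eta+B_n\wto N(0,v_0)$.

\emph{Step 4: the center.} It remains to show that
$\widehat\tau_n-\widehat\tau=o_P(n^{-1/2})$, which is the usual sample splitting
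calculation \citep{DML}. The difference equals $\Pn[\Delta]+o_P(n^{-1/2})$, with
\[
\Delta=(\gamma_n-\gamma_0)R+\gamma_n(m_0-m_n).
\]
By \eqref{eq:orth}, $P_0\Delta=P_0[(\gamma_n-\gamma_0)(m_0-m_n)]$, which is
$o_P(n^{-1/2})$ by (a) and the Cauchy--Schwarz inequality. By (a) and
\eqref{eq:dc} with $G=R^2$, we have $P_0\Delta^2=o_P(1)$. Chebyshev's inequality,
given the auxiliary sample, then yields $\Gn[\Delta]=o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:or}]
Take $p_n=\bar\pi_0$, $h_n=\overline\gamma_n$ and $m_n=m_0$. Then (a) holds, and
$h_n\ne0$ for large $n$. Put $\varsigma_n=1/\|h_n\|_{\mathbb H}$. By the definition
of $\mathbb H$, there is a standard normal variable $\xi$, jointly Gaussian with
$W$, such that $\mathrm{Cov}(W(x),\xi)=\varsigma_nh_n(x)$. Under the prior,
$\lambda=\varsigma_n\xi$ and $w=W-\lambda h_n$ are uncorrelated, hence independent.
Assumption \ref{A4} gives the last part of (b), as well as
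\[
n\varsigma_n^2\ge\zeta_n^{-2}\to\infty,\qquad
|\lambda|/(\sqrt n\,\varsigma_n^2)\le\zeta_n|\xi| .
\]

We bound $\xi$ under the posterior by the Donsker--Varadhan change of measure
argument. Let $\Lambda_\eta$ be the likelihood ratio of $\eta$ to $\eta_0$, and let
$\Lambda=\int\Lambda_\eta\,\mathrm d\Pi$. Since $\E_0\Lambda_\eta\le1$, Bayes' rule
and Fubini's theorem give
\[
\E\big[\Lambda e^{\xi^2/4}\big]=\E_0\int e^{\xi^2/4}\Lambda_\eta\,\mathrm d\Pi
\le\sqrt2 .
\]
By Jensen's inequality,
$\log\Lambda\ge\log\Pi(\mathcal K_n)
+\int\log\Lambda_\eta\,\mathrm d\Pi(\eta\mid\mathcal K_n)$, so Condition P gives
$\E\log\Lambda\ge-2Cn\varepsilon_n^2$. Jensen's inequality applied to the display
now shows that $\E\xi^2\le2\log2+8Cn\varepsilon_n^2$. Thus $\zeta_n\xi=o_P(1)$, and
(b) holds.

By Proposition \ref{prop}, it suffices to show that
$\sqrt n\,\Pn[\gamma_n(m_\eta-m_0)]=o_P(1)$ uniformly over $\Hn$. By
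\eqref{eq:orth},
$\sqrt n\,|P_0[\gamma_n(m_\eta-m_0)]|\le\sqrt n\,\zeta_n\varepsilon_n\to0$. With
$\Gamma_n=\sup_{\Hn}|\Gn[m_\eta-m_0]|$, Lemma \ref{lem:contr} gives
\[
\E\sup_{\Hn}|\Gn[\gamma_n(m_\eta-m_0)]|
\le\|\gamma_n\|_\infty(8\,\E\Gamma_n+4\varepsilon_n).
\]
Let $G=M+|m_0|$, and let $\Gamma_n^{(i)}$ be $\Gamma_n$ with $X_i$ replaced by an
independent copy $X_i'$. Then
$|\Gamma_n-\Gamma_n^{(i)}|\le\{G(X_i)+G(X_i')\}/\sqrt n$, and the Efron--Stein
inequality \citep[Theorem 3.1]{BLM} gives
$\mathrm{Var}\,\Gamma_n\le\frac12\sum_i\E(\Gamma_n-\Gamma_n^{(i)})^2\le2P_0G^2$.
Also $\Gamma_n=o_P(1)$, by Assumption \ref{A3}(ii). Chebyshev's inequality shows
that $\E\Gamma_n$ is bounded. So $\Gamma_n$ is bounded in $L^2$, and therefore
$\E\Gamma_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:bias} and \ref{thm:main}]
Take $\gamma_n=\widehat\gamma$ and $w=W$. Assumption \ref{A7} gives (b). We have
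\[
\widehat{\bar\pi}\,\widehat\gamma-\bar\pi_0\gamma_0
=\frac{(1-d)(\pi_0-\widehat\pi)}{(1-\widehat\pi)(1-\pi_0)},\qquad
\frac1{1-\widehat\pi}=1-\widehat{\bar\pi}\,\widehat\gamma(0,\cdot).
\]
Assumptions \ref{A1} and \ref{A5} thus give
$\|\widehat\gamma-\gamma_0\|_2=O_P(r_n+n^{-1/2})$, and so
$\sqrt n\,\varepsilon_n\|\widehat\gamma-\gamma_0\|_2=o_P(1)$. Hence (a) holds both
for $m_n=\widehat m$ and for $m_n=m_0$.

With $m_n=\widehat m$, Proposition \ref{prop} is Theorem \ref{thm:main}. With
$m_n=m_0$ it gives Theorem \ref{thm:bias}, because Assumption \ref{A6} and the
Cauchy--Schwarz inequality imply
\[
\sup_{\Hn}\sqrt n\,\big|\Pn[(\widehat\gamma-\gamma_0)(m_0-m_\eta)]\big|
\le o_P(1)+\sqrt n\,\varepsilon_n\|\widehat\gamma-\gamma_0\|_2=o_P(1).\qedhere
\]
\end{proof}

\section{Auxiliary Results}\label{app:aux}

\subsection{The Score of a Density on the Line}

The first lemma is Stein's argument with a cutoff; compare
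\citet[Lemma 1]{Rosa}.

\begin{lemma}\label{lem:score}
Let $v>0$, and let $s$ be a real random variable whose density $p$ is proportional
to $e^{-U}$ on an interval $I$. Suppose that $U$ is twice continuously
differentiable with $|U''-v|\le\delta$ on $I$. If $T=U'(s)$ whenever $s\in I$,
then the law of $T$ satisfies
\[
d_{BL}\big(\mathcal L(T),N(0,v)\big)\le\frac{4\delta}{v}
+\Big(2+\sqrt{2\pi/v}\Big)\beta,\qquad
\beta=P(s-1\notin I\text{ or }s+1\notin I).
\]
\end{lemma}

\begin{proof}
We may assume that $I$ has nonempty interior, since otherwise $\beta=1$. It is
enough to bound $|\E\varphi(T)|$ for continuous $\varphi$ with $|\varphi|\le2$ and
mean zero under $N(0,v)$. The function
\[
f(t)=\frac1v\int_{-\infty}^t\varphi(u)e^{(t^2-u^2)/(2v)}\,\mathrm du
=-\frac1v\int_t^\infty\varphi(u)e^{(t^2-u^2)/(2v)}\,\mathrm du
\]
solves $vf'(t)-tf(t)=\varphi(t)$. The first formula for $t\le0$ and the second for
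$t\ge0$ give $|f(t)|\le(2/v)\int_0^\infty e^{-(|t|u+u^2/2)/v}\,\mathrm du$. Thus
$|f|\le\sqrt{2\pi/v}$ and $|tf(t)|\le2$, and consequently $|f'|\le4/v$.

Let $\chi(s)=\min\{1,\mathrm{dist}(s,I^c)\}$. Then $P(\chi(s)<1)\le\beta$, and
$|\chi'|\le1\{\chi<1\}$ almost everywhere. Inside $I$, the function
$F=\chi f(U')p$ is locally Lipschitz and $p'=-U'p$, so
\[
F'=\big\{\chi\,\varphi(U')+\chi\,(U''-v)f'(U')+\chi'f(U')\big\}\,p .
\]
Both $F$ and $F'$ are integrable, so $F$ tends to zero at an infinite end of $I$.
It also does so at a finite end, where $\chi\to0$ and $U$ stays bounded. Hence
$\int_IF'=0$, which gives
$|\E[\chi(s)\varphi(T)]|\le4\delta/v+\sqrt{2\pi/v}\,\beta$. Removing the factor
$\chi(s)$ costs at most $2\beta$.
\end{proof}

\subsection{A Uniform Law of Large Numbers}

The next lemma combines three textbook inequalities.

\begin{lemma}\label{lem:contr}
Let $\mathcal G$ be a class of functions with an integrable envelope. Let
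$\phi(z,u)$ be $1$-Lipschitz in $u$, with $\phi(z,0)=0$. Then
\[
\E\sup_{g\in\mathcal G}\big|\Gn[\phi(Z,g(Z))]\big|
\le8\,\E\sup_{g\in\mathcal G}|\Gn[g]|+4\sup_{g\in\mathcal G}|P_0g| .
\]
\end{lemma}

\begin{proof}
Let $\Gn^\circ[g]=n^{-1/2}\sum_i\sigma_ig(Z_i)$, with independent random signs
$\sigma_i$. We use symmetrization \citep[Lemma 2.3.1]{VW}, contraction
\citep[Theorem 4.12]{LT} and desymmetrization \citep[Lemma 2.3.6]{VW}, which
state, in this order, that
\begin{gather*}
\E\sup|\Gn[\phi(Z,g)]|\le2\,\E\sup|\Gn^\circ[\phi(Z,g)]|
\le4\,\E\sup|\Gn^\circ[g]|,\\
\E\sup|\Gn^\circ[g-P_0g]|\le2\,\E\sup|\Gn[g]| .
\end{gather*}
The claim follows because $\E|\Gn^\circ[1]|\le1$.
\end{proof}

\begin{lemma}\label{lem:lln}
Under Assumptions \ref{A2} and \ref{A3}(i) and Condition V, the function
$m_0^2+V(m_0)$ is integrable and \eqref{eq:lln} holds.
\end{lemma}

\begin{proof}
Integrability follows from Fatou's lemma along any sequence $\eta_n\in\Hn$. The
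variable $\sup_{\Hn}|(\Pn-P_0)(m_\eta-m_0)|$ is $o_P(1)$ and bounded in $L^2$, so
its mean tends to zero. Apply Lemma \ref{lem:contr} with $\phi(z,u)=|u|$, given
the auxiliary sample, and divide by $\sqrt n$. As
$P_0|m_\eta-m_0|\le\varepsilon_n$, we obtain
$\sup_{\Hn}\Pn|m_\eta-m_0|=o_P(1)$.

Let $\eta$ lie on the segment between $\eta_1,\eta_2\in\Hn$. An exponential family
is stochastically increasing in its natural parameter, so the means of $Y$,
$(Y^+)^2$ and $(Y^-)^2$ are monotone in that parameter. Therefore
\[
|m_\eta-m_0|\le|m_{\eta_1}-m_0|+|m_{\eta_2}-m_0|,\qquad
m_\eta^2+V(m_\eta)\le2(M^2+K).
\]
The first bound gives $\sup_{\Hn^*}\Pn|m_\eta-m_0|=o_P(1)$. Put
$\rho(x,u)=(u-m_0(x))^2+|V(u)-V(m_0(x))|$. By the second bound, the functions
$\rho(x,m_\eta(x))$ with $\eta\in\Hn^*$ have an integrable envelope $G$.

Let $\omega_r(x)$ be the supremum of $\rho(x,u)$ over $u\in\Upsilon'(\Theta)$ with
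$|u-m_0(x)|\le r$. Since $V$ is continuous, $\omega_r\downarrow0$ pointwise as
$r\downarrow0$. For all $r,L>0$,
\[
\rho(\cdot,m_\eta)\le\frac Lr\,|m_\eta-m_0|+\min\{\omega_r,L\}+G1\{G>L\}.
\]
Apply $\Pn$ and take the supremum over $\Hn^*$. Letting $n\to\infty$, then
$r\to0$, and then $L\to\infty$ proves \eqref{eq:lln}.
\end{proof}

\section{The Role of Conditions V and P}\label{app:ex}

The following examples are not used in the proofs. They show that the theorems
become false if the two conditions are simply left out. In both,
$\pi_0\equiv1/2$, so that $\gamma_0(0,\cdot)\equiv-2$.

\begin{example}[Theorem \ref{thm:main} without Condition V]
Let $c(y)=y^{-5/2}1\{y\ge1\}$ and $\Theta=(-\infty,0)$. Then $1<\Upsilon'<3$, and
$|\theta|^{1/2}\Upsilon''(\theta)\to\kappa=3\sqrt\pi/2$ as $\theta\uparrow0$. Let
$\eta_0\equiv-1$, and let $X$ be a positive integer with $P_0(X\ge k)=1/k$. Use
the true values as pilot estimators, and set $\varsigma_n=1$. Let $W$ be
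nonrandom, equal to $-n^{-1/4}$ on $\{x\ge n^{1/8}\}$ and to a constant elsewhere.
Choose this constant, which tends to $-1$, so that $P_0[m_W-m_0]=0$. Take
$\Hn=\{W+t:|t|\le n^{-1/3}\}$.

In \eqref{eq:U}, $U'(0)$ is centered with bounded variance, and
$U''(s)\to v_c+2\kappa$ in probability, uniformly over $|s|\le n^{1/6}/2$. As $U$
is convex, a posterior draw satisfies $s=O_P(1)$. For $\eta\in\Hn$, the function
$m_\eta$ is bounded and constant on each of the two sets above. Assumptions
\ref{A3}(i) and \ref{A5}--\ref{A7} follow. Yet the proof of Proposition
\ref{prop}, with $v_c+2\kappa$ in Step 2, gives the limit $N(0,v_0+2\kappa)$.
\end{example}

\begin{example}[Theorem \ref{thm:or} without Condition P]
Let the control outcomes be $N(1,1)$, and let $W$ be a constant function whose
value $\theta$ is centered normal with variance $n^{-1/2}$. Suppose there are
$n_c$ controls, with average outcome $\overline Y_c$. The posterior of $\theta$ is
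normal with variance $1/(n_c+\sqrt n)$ and mean
\[
\frac{n_c\overline Y_c}{n_c+\sqrt n}=\overline Y_c-\frac{2+o_P(1)}{\sqrt n}.
\]
Assumptions \ref{A2}--\ref{A4} hold with $\varepsilon_n=n^{-1/3}$,
$\Hn=\{|\theta-1|\le\varepsilon_n\}$, $\overline\gamma_n\equiv-2$ and
$\zeta_n=2n^{-1/4}$. The difference of the two group averages is a valid choice of
$\widehat\tau$, and the posterior law of $\sqrt n(\tau_\eta-\widehat\tau)$ tends to
$N(2,v_0)$.
\end{example}

\end{document}
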